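# A Short Proof of the Performance Bound for Robust Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task learning (RMTL) fits several regression tasks with a weight matrix that is the sum of a low-rank part and a group-sparse part. Chen, Zhou and Ye bound its prediction error by arguing that the two regularizers dominate the noise, and then decomposing each regularizer. In this paper, we give a short, self-contained proof that needs neither step. The key observation is that the remainder in their bound already exceeds the squared norm of all the noise in the range of the design. One Cauchy–Schwarz inequality therefore handles the noise, and one triangle inequality handles both regularizers. We obtain their theorem with the same probability, with leading constant 1 in place of $1+\epsilon$, and with a smaller remainder. We also point out that their design assumption cannot be satisfied as printed. Our bound is proved under a weaker condition that can be satisfied, and we give a version with explicit constants for all designs of full row rank.

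**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Correlation and regression analysis

**General Terms**

Theory

**Keywords**

Multi-task learning, oracle inequality, trace norm, group-sparsity

## 1. INTRODUCTION

Multi-task learning (MTL) shares information among prediction problems, and it can suffer when a few of them are unrelated to the rest. The RMTL formulation of Chen, Zhou and Ye [6] couples the related tasks through a trace norm penalty and absorbs the outlier tasks through an $\ell_{1,2}$-norm penalty. Their main result [6, Theorem 4.1] compares the prediction error of RMTL with that of the best low-rank plus group-sparse model.

The usual route to such a bound compares the noise with the regularizer. In [6], following [5, 9], the noise is bounded separately against the two norms, using a chi-squared inequality from [11]. This leaves the full norms of the estimation errors in the bound. They are removed by a block decomposition and an additivity property of the trace norm [10], and by a parallel argument for the $\ell_{1,2}$-norm. In [8, 4, 3], a convexity inequality yields bounds with leading constant 1 for various penalties. These are the shortest general arguments we know, and they still use a dual-norm bound on the noise, a decomposition of the norm or its subdifferential, and a case distinction over a cone. In [1], related matrix decompositions are estimated under an additional constraint on the low-rank part.

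In this paper, we keep only the convexity inequality and bound the noise directly in the prediction norm (Lemma 3.1). This may look wasteful, but testing the assumption of [6] on a matrix with a single non-zero entry shows that the remainder pays for it (Theorem 3.1). The full norms of the estimation errors never appear, so nothing is needed to remove them.

The individual tools are known. The convexity inequality goes back to [8] and is stated in general in [3, Proposition 3.2]. In [7, Proposition 1], the noise is projected onto the range of the design in an analysis of the Lasso. The number $\rho$ in Lemma 3.1 is a pointwise version of the large signal bias of [2], where representatives of minimal penalty, as in our Appendix, are also used. In [4, Section 4], feature normalization is used to bound a restricted eigenvalue from above. Our contribution is to see that these elementary facts suffice for the theorem of [6]. No result from these papers is used without proof.

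**Notation** For $W=[w_1,\dots,w_m]$, we write $\|W\|_F$ for the Frobenius norm, $\|W\|_*$ for the trace norm, and $\|W\|_{1,2}=\sum_i\|w_i\|_2$. The set $\mathcal C(W)$ indexes the non-zero columns of $W$. The matrix $W_C$ agrees with $W$ on the columns in $C$ and is zero elsewhere. We put $T=nm$. On $\mathbb R^{n\times m}$ we use the inner product $\langle M,N\rangle=\operatorname{tr}(M^\top N)/T$ and its norm $\|M\|=\|M\|_F/\sqrt T$.

## 2. ROBUST MTL FRAMEWORK

There are $m$ tasks, each with $n$ samples and $d$ features. Task $i$ has a fixed data matrix $X_i\in\mathbb R^{d\times n}$ and responses
$$y_i=f_i+\delta_i,\qquad \delta_i\sim\mathcal N(0,\sigma^2I_n),$$
where $f_i\in\mathbb R^n$ is deterministic. Collecting these vectors as columns gives $Y=F+\Delta$. For $W\in\mathbb R^{d\times m}$, define the fitted values and the prediction error by
$$\mathcal AW=[X_1^\top w_1,\dots,X_m^\top w_m],\qquad \operatorname{err}(W)=\|\mathcal AW-F\|^2 .$$
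In the notation of [6], $\operatorname{err}(W)=\frac1T\|X^\top\mathcal D(W)-\mathcal D(\mathcal F)\|_F^2$.

Given $\alpha,\beta>0$, RMTL solves
$$\min_{L,S}\ \|\mathcal A(L+S)-Y\|^2+g(L,S),\qquad g(L,S)=\alpha\|L\|_*+\beta\|S\|_{1,2}. \tag{1}$$
Throughout, $(\widehat L,\widehat S)$ is any global minimizer of Eq. (1), and $\widehat W=\widehat L+\widehat S$.

## 3. THEORETICAL ANALYSIS

In this section, we prove one property of the minimizer and deduce the performance bound from it. Fix $t>0$ and set
$$p=\exp\Big(-\tfrac12\big(t-d\log(1+t/d)\big)\Big),\qquad \nu=\sigma\sqrt{\frac{d+t}{n}} .$$

### 3.1 A Basic Property of the Optimal Solution

The following lemma places no condition on the design, and uses only the convexity of $g$.

**LEMMA 3.1.** *With probability at least $1-mp$, the following holds for all $L,S\in\mathbb R^{d\times m}$ and all $\rho\ge0$. Let $H=\mathcal A(\widehat W-L-S)$. If*
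$$g(L,S)-g(\widehat L,\widehat S)\le\rho\|H\|, \tag{2}$$
*then*
$$\operatorname{err}(\widehat W)\le\operatorname{err}(L+S)+(\nu+\rho/2)^2 . \tag{3}$$

PROOF. Let $\Pi_i$ be the orthogonal projector onto the range of $X_i^\top$. Then $\xi_i=\|\Pi_i\delta_i\|_2^2/\sigma^2$ is a sum of at most $d$ squares of independent standard Gaussians, so $\mathbb E e^{u\xi_i}\le(1-2u)^{-d/2}$ for $0<u<\frac12$. Markov's inequality with $u=\frac{t}{2(d+t)}$ gives
$$\Pr(\xi_i>d+t)\le e^{-t/2}(1+t/d)^{d/2}=p .$$
Hence, with probability at least $1-mp$, the matrix $\Pi\Delta=[\Pi_1\delta_1,\dots,\Pi_m\delta_m]$ satisfies $\|\Pi\Delta\|\le\nu$. The $i$-th column of $H$ lies in the range of $X_i^\top$, so on this event
$$\langle\Delta,H\rangle=\langle\Pi\Delta,H\rangle\le\nu\|H\| .$$

Now move from $(\widehat L,\widehat S)$ a fraction $\theta\in(0,1)$ of the way to $(L,S)$. By the convexity of $g$ and Eq. (2), the objective in Eq. (1) increases by at most
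$$-2\theta\langle\mathcal A\widehat W-Y,H\rangle+\theta^2\|H\|^2+\theta\rho\|H\| .$$
This quantity is non-negative by optimality. Dividing by $\theta$ and letting $\theta\to0$ gives $2\langle\mathcal A\widehat W-Y,H\rangle\le\rho\|H\|$. Since $Y=F+\Delta$, we conclude that
$$\begin{aligned}\operatorname{err}(\widehat W)-\operatorname{err}(L+S)&=2\langle\mathcal A\widehat W-F,H\rangle-\|H\|^2\\&\le(\rho+2\nu)\|H\|-\|H\|^2\le(\nu+\rho/2)^2 .\qquad\square\end{aligned}$$

### 3.2 Performance Bound

Given a pair $(L,S)$, let $P$ and $P'$ be the orthogonal projectors onto the column space and the row space of $L$. The operator $\mathcal Q$ of [6] is
$$\mathcal Q(\Gamma)=P\Gamma+(I-P)\Gamma P' .$$
The design enters the bound through the two inequalities
$$\begin{aligned}\kappa_1\|\mathcal Q(\Gamma_L)\|_*&\le\|\mathcal A(\Gamma_L+\Gamma_S)\|,\\ \kappa_2\|(\Gamma_S)_{\mathcal C(S)}\|_{1,2}&\le\|\mathcal A(\Gamma_L+\Gamma_S)\| .\end{aligned} \tag{4}$$

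Fix integers $r,c\ge1$; the constants of [6] are undefined when $r=0$ or $c=0$. Call $(L,S)$ *admissible* if $\operatorname{rank}(L)\le r$ and $|\mathcal C(S)|\le c$. The following is Assumption 4.1 of [6] as it enters their theorem, with $\kappa_1=\kappa_1(2r)$ and $\kappa_2=\kappa_2(c)$.

**ASSUMPTION 3.1.** *The constants $\kappa_1,\kappa_2$ are positive. For every admissible $(L,S)$, Eq. (4) holds for all non-zero $\Gamma_L,\Gamma_S$ with $\operatorname{rank}(\mathcal Q(\Gamma_L))\le2r$ and $|\mathcal C(\Gamma_S)|\le c$.*

As in [6, Lemma 4.3], on which their theorem rests, the features are normalized: every diagonal entry of every $X_iX_i^\top$ equals 1.

**THEOREM 3.1.** *Let the features be normalized, and let*
$$\alpha\ge\sqrt m\,\lambda,\qquad \beta>0,\qquad \lambda=\frac{2\sigma}{nm}\sqrt{d+t}. \tag{5}$$
*With probability at least $1-mp$, the following statements hold.*

*(a) Let $0<\kappa_1\le1/\sqrt T$ and $\kappa_2>0$. If $(L,S)$ is any pair for which Eq. (4) holds at $(\Gamma_L,\Gamma_S)=(\widehat L-L,\widehat S-S)$, then*
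$$\operatorname{err}(\widehat W)\le\operatorname{err}(L+S)+\frac54\left(\frac{\alpha^2}{\kappa_1^2}+\frac{\beta^2}{\kappa_2^2}\right).$$

*(b) Under Assumption 3.1, the conditions in (a) hold for every admissible pair. Consequently,*
$$\operatorname{err}(\widehat W)\le\inf_{(L,S)\text{ admissible}}\operatorname{err}(L+S)+\frac54\left(\frac{\alpha^2}{\kappa_1^2}+\frac{\beta^2}{\kappa_2^2}\right). \tag{6}$$

PROOF. (a) Work on the event of Lemma 3.1. Put $a=\alpha/\kappa_1$, $b=\beta/\kappa_2$ and $C=\mathcal C(S)$. Multiplying by an orthogonal projector does not increase the trace norm, and zeroing columns does not increase the $\ell_{1,2}$-norm. Since $PL=L$ and $S_C=S$, the triangle inequality for $g$ gives
$$\begin{aligned}g(L,S)-g(\widehat L,\widehat S)&\le g(L,S)-g(P\widehat L,\widehat S_C)\\&\le g\big(P\Gamma_L,(\Gamma_S)_C\big)\le(a+b)\|H\| .\end{aligned}$$
The last step uses $P\Gamma_L=P\mathcal Q(\Gamma_L)$ and Eq. (4). Thus Eq. (2) holds with $\rho=a+b$. Moreover, Eq. (5) gives
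$$2\nu=\lambda\sqrt{mT}\le\alpha\sqrt T\le a . \tag{7}$$
The remainder in Eq. (3) is therefore at most $(a+b/2)^2\le\frac54(a^2+b^2)$.

(b) The rank condition in Assumption 3.1 is automatic from the formula for $\mathcal Q$, and the word "non-zero" can be dropped by continuity. So Eq. (4) holds whenever $\Gamma_S$ has at most one non-zero column.

Let $E$ be the matrix whose only non-zero entry is $E_{11}=1$. Taking $L=\Gamma_L=E$ and $S=\Gamma_S=0$ in Eq. (4) gives
$$\kappa_1\le\|\mathcal AE\|=\sqrt{(X_1X_1^\top)_{11}/T}=1/\sqrt T .$$

It remains to extend Eq. (4) to arbitrary $\Gamma_S$, because $\widehat S-S$ may have more than $c$ non-zero columns. (This point is passed over in [6].) Write
$$(\Gamma_L,\Gamma_S)=(\Gamma_L+\Gamma_S,\,0)+\sum_{i=1}^m\big(-(\Gamma_S)_{\{i\}},\,(\Gamma_S)_{\{i\}}\big). \tag{8}$$
Each summand satisfies Eq. (4). The left sides of Eq. (4) are subadditive, and the right sides for these summands add up to $\|\mathcal A(\Gamma_L+\Gamma_S)\|$. Hence $(\Gamma_L,\Gamma_S)$ satisfies Eq. (4) as well. □

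Theorem 4.1 of [6] follows at once. It has the same probability and the additional requirement $\beta\ge\lambda$. Its conclusion is Eq. (6) with a factor $1+\epsilon$ before the infimum, and with $\frac54$ replaced by
$$\mathcal E(\epsilon)=\epsilon\left(\frac12+\frac1\epsilon\right)^2=1+\frac\epsilon4+\frac1\epsilon\ge2 .$$

### 3.3 Scope of the Bound

The proof is complete. We add three remarks on what the bound says.

**The Design Assumption** As printed in [6], Assumption 3.1 holds for no design. Indeed, the choice $L=S=\Gamma_L=E$, $\Gamma_S=-E$ makes the right sides of Eq. (4) vanish and forces $\kappa_1=\kappa_2=0$. Read literally, the theorem of [6] and part (b) above are thus vacuous. This is why we state part (a) separately.

Cancelling pairs enter our proof only in Eq. (8), whose sole purpose is to connect part (a) with the printed assumption. Part (a) requires Eq. (4) only at the estimation error, which is exactly where [6] applies it. Positive constants satisfying this requirement exist whenever $H\neq0$, though they may depend on the data. The condition $\kappa_1\le1/\sqrt T$ follows from any version of the assumption that allows the test $(\Gamma_L,\Gamma_S)=(E,0)$ at $L=E$. Lemma 3.1 also gives a bound with deterministic constants, uniformly over the admissible pairs (the proof is in the Appendix).

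**COROLLARY 3.1.** *Let the features be normalized, let Eq. (5) hold, and suppose that $X_iX_i^\top\succeq\mu^2I$ for all $i$, where $\mu>0$. Then, without Assumption 3.1, with probability at least $1-mp$,*
$$\operatorname{err}(\widehat W)\le\inf_{(L,S)\text{ admissible}}\operatorname{err}(L+S)+\frac{T(r+c)\,\alpha^2}{\mu^2}.$$
*In particular, Eq. (6) holds with $\kappa_1=\mu/\sqrt{T(r+c)}$ and any $\kappa_2>0$.*

**The Noise Event** The proof in [6] treats $\|X_i\delta_i\|_2^2/\sigma^2$ as chi-squared with $d$ degrees of freedom. This needs orthonormal features, and normalization alone is not enough. Suppose that all rows of $X_i$ equal the same unit vector and that $t=d$. The variable is then $dz^2$ with $z\sim\mathcal N(0,1)$. It exceeds $d+t$ with probability greater than $0.15$, whereas $p=(2/e)^{d/2}$ tends to zero as $d$ grows. Our variable $\|\Pi_i\delta_i\|_2^2/\sigma^2$ is chi-squared for every design, so the shorter proof also closes this gap.

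**The Size of the Remainder** By Eq. (7), the remainder in Theorem 3.1, and hence the one in [6], is at least $5\nu^2$. Ordinary least squares, fitted to each task separately, has error $\min_W\operatorname{err}(W)+\|\Pi\Delta\|^2$, and the second term is at most $\nu^2$ on the same event. The bound therefore does not show a gain from sharing information among tasks. This is a limitation of the bound under Eq. (5), and says nothing against RMTL with other parameter choices.

## 4. CONCLUSION

In this paper, we proved the performance bound of Chen, Zhou and Ye, with better constants, from a Chernoff bound, first-order optimality and the triangle inequality. The remainder is large enough to cover the whole projected noise, which makes dual-norm estimates and norm decompositions unnecessary. A natural next step is a bound for this estimator that holds under a satisfiable design assumption and improves on separate least squares. By Eq. (7), a bound of the present form could do so only with a smaller $\alpha$ than Eq. (5) allows.

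## APPENDIX

### Proof of Corollary 3.1

PROOF. Work on the event of Lemma 3.1. Let $W$ be the sum of an admissible pair, so that $\operatorname{rank}(W)\le r+c$. Choose $(L_0,S_0)$ to minimize $g$ among all pairs with sum $W$. Let $P_W$ be the orthogonal projector onto the column space of $W$, and put $\Gamma=\widehat W-W$.

The pair $(P_W\widehat L-P_W\Gamma,\ P_W\widehat S)$ has sum $W$, and applying $P_W$ increases neither norm in $g$. Hence
$$g(L_0,S_0)-g(\widehat L,\widehat S)\le\alpha\|P_W\Gamma\|_*\le\alpha\sqrt{r+c}\,\|\Gamma\|_F\le\rho\|\mathcal A\Gamma\|,$$
where $\rho=\alpha\sqrt{T(r+c)}/\mu$. Normalization gives $\mu\le1$, so $\rho\ge\alpha\sqrt T\ge2\nu$. Lemma 3.1 applied to $(L_0,S_0)$ now yields $\operatorname{err}(\widehat W)\le\operatorname{err}(W)+\rho^2$. □
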